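# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR CONVEXIFIED ALMOST-PERIODIC CONTROL PROBLEMS WITH EXPONENTIAL DICHOTOMY

Claude

*Autonomous unpublished manuscript*

An elementary proof is given of Ivanov's maximum principle in the mean [1, Theorem 2.2] for the convexified almost-periodic (a.p.) optimal control problem. The hypotheses, including exponential dichotomy of the linearized system, are those of [1]; a sign in the Pontryagin function printed there is corrected. Needle variations are replaced by convex combinations of controls, after which one Lipschitz estimate yields both the varied motion and the increment of the cost. For problems with constraints, which are not considered here, see [2, 3], and for conditions of weak Pontryagin type see [4].

**1.** For a measurable function $b$ on $R$ with scalar, vector or matrix values, put

$$b_\tau(t)\doteq b(t+\tau),\qquad \|b\|\doteq\operatorname*{ess\,sup}_{t\in R}|b(t)|,\qquad \|b\|_S\doteq\sup_{t\in R}\int_t^{t+1}|b(s)|\,ds$$

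where $|\cdot|$ is the Euclidean or the operator norm. Let $B$ consist of the Bohr a.p. functions, that is, the bounded continuous $b$ for which $\{\tau:\|b_\tau-b\|<\epsilon\}$ is relatively dense for each $\epsilon>0$. Let $S^\infty$ consist of the essentially bounded Stepanov a.p. functions, for which this is required of the set $\{\tau:\|b_\tau-b\|_S<\epsilon\}$ of Stepanov $\epsilon$-almost periods.

We use the following textbook facts [5, 6]. The space $(B,\|\cdot\|)$ is a Banach space contained in $S^\infty$. Finitely many functions in $S^\infty$ have a relatively dense set of common $\epsilon$-almost periods. The class $S^\infty$ is closed under sums, products and uniform limits, and each $b\in S^\infty$ has a mean

$$M\{b\}\doteq\lim_{T\to\infty}\frac1T\int_0^Tb(t)\,dt$$

Let $V\subseteq R^n$ be open and $U\subset R^m$ compact. We say that a function $g$ on $R\times V\times U$ satisfies *condition* (A) if it is continuous and, for each compact $K\subset V$ and each $\epsilon>0$, the set

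$$\Big\{\tau:\sup_{R\times K\times U}|g(t+\tau,x,u)-g(t,x,u)|<\epsilon\Big\}$$

is relatively dense. Such a function is bounded and uniformly continuous on $R\times K\times U$, because these translations bring every $t$ into a fixed compact interval.

Throughout, $f:R\times V\times U\to R^n$ and $f_0:R\times V\times U\to R$ are differentiable in $x$, and $f$, $f_0$, $f'_x$, $f'_{0x}$ satisfy (A). These are conditions 1 and 2 of [1]. Solutions of differential equations are locally absolutely continuous and satisfy the equations almost everywhere.

Let $A\in S^\infty$ be an $n\times n$ matrix function, and let $\Phi$ be the fundamental matrix of $\dot y=A(t)y$ with $\Phi(0)=I$. *Exponential dichotomy* of this system means that, for some projections $P_1$, $P_2=I-P_1$ and some $\gamma,\sigma>0$,

$$|\Phi(t)P_1\Phi^{-1}(s)|\le\gamma e^{-\sigma(t-s)}\quad(s\le t),\qquad |\Phi(t)P_2\Phi^{-1}(s)|\le\gamma e^{-\sigma(s-t)}\quad(t\le s)\tag{1.1}$$

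The next lemma is classical (cf. [6–8]); we include its proof.

*Lemma 1.1.* Suppose $A\in S^\infty$ and (1.1) holds. For each $b\in S^\infty$ the system $\dot y=A(t)y+b(t)$ has exactly one bounded solution $Gb$. It belongs to $B$, depends linearly on $b$, and satisfies $\|Gb\|\le c\|b\|$, where $c\doteq2\gamma/(1-e^{-\sigma})$. The same is true of the system $\dot p=-pA(t)+b(t)$ for row vectors.

*Proof.* For any essentially bounded $b$, the function

$$(Gb)(t)\doteq\int_{-\infty}^t\Phi(t)P_1\Phi^{-1}(s)b(s)\,ds-\int_t^{\infty}\Phi(t)P_2\Phi^{-1}(s)b(s)\,ds$$

is a solution. Splitting the integrals into unit intervals gives $\|Gb\|\le c\|b\|_S\le c\|b\|$. If $y$ is a bounded solution with $b=0$, then $P_jy(0)=P_j\Phi^{-1}(s)y(s)$. Letting $s\to-\infty$ for $j=1$ and $s\to+\infty$ for $j=2$, we get $y(0)=0$. This proves uniqueness.

Now let $b\in S^\infty$ and $y=Gb$. The difference $y_\tau-y$ is the bounded solution with free term $(A_\tau-A)y_\tau+b_\tau-b$. Hence

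$$\|y_\tau-y\|\le c\,\big(\|y\|\,\|A_\tau-A\|_S+\|b_\tau-b\|_S\big)$$

Taking for $\tau$ the common almost periods of $A$ and $b$, we find that $y\in B$.

Finally, the fundamental matrix $(\Phi^{-1})^T$ of $\dot y=-A^Ty$ satisfies (1.1) with the projections $P_2^T$, $P_1^T$. The last assertion follows by transposition. ∎

**2.** Let $\mathrm{rpm}(U)$ be the set of Radon probability measures on $U$. We write $\langle\nu,w(u)\rangle\doteq\int_Uw(u)\,\nu(du)$, and $\delta_u$ for the unit mass at $u$. Let $\mathrm{APM}_1$ be the set of maps $\mu:R\to\mathrm{rpm}(U)$ such that $\langle\mu(\cdot),w(u)\rangle\in S^\infty$ for all $w\in C(U,R)$.

Fix $\Delta\subseteq R$, and let $\mathrm{Mod}(\Delta)$ be the additive group it generates. The set $D_2(\Delta)$ of admissible controls consists of those $\mu\in\mathrm{APM}_1$ whose Fourier exponents generate a subgroup, not necessarily proper, of $\mathrm{Mod}(\Delta)$. In other words,

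$$M\{\langle\mu(t),w(u)\rangle e^{-i\lambda t}\}=0\qquad\text{for all }\lambda\notin\mathrm{Mod}(\Delta),\ w\in C(U,R)\tag{2.1}$$

Since (2.1) is linear in $\mu$, *the set $D_2(\Delta)$ is convex*.

*Lemma 2.1.* Suppose $g$ satisfies (A), $\mu\in\mathrm{APM}_1$, and $x\in B$ takes its values in a compact set $K\subset V$. Then $t\mapsto\langle\mu(t),g(t,x(t),u)\rangle$ belongs to $S^\infty$.

*Proof.* Take finite continuous partitions of unity $\{v_i\}$ on $K$ and $\{w_j\}$ on $U$, with supports of diameter less than $\epsilon$, and choose points $x_i$, $u_j$ in these supports. Each $v_i$ is uniformly continuous, so $v_i(x(\cdot))\in B$. Therefore

$$\sum_{i,j}g(t,x_i,u_j)\,v_i(x(t))\,\langle\mu(t),w_j(u)\rangle$$

belongs to $S^\infty$. By the uniform continuity of $g$, these sums converge uniformly to the function in question as $\epsilon\to0$. ∎

*Definition 2.1* [1]. A pair $(x,\mu)\in B\times D_2(\Delta)$ is an admissible process if the closure of $x(R)$ lies in $V$ and

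$$\dot x(t)=\langle\mu(t),f(t,x(t),u)\rangle\tag{2.2}$$

The convexified problem is to minimize, over all admissible processes, the functional

$$J(x,\mu)\doteq M\{\langle\mu(t),f_0(t,x(t),u)\rangle\}\tag{2.3}$$

Its Pontryagin function, for $\nu\in\mathrm{rpm}(U)$ and a row vector $p$, is

$$H(t,x,\nu,p)\doteq p\langle\nu,f(t,x,u)\rangle-\langle\nu,f_0(t,x,u)\rangle\tag{2.4}$$

For an admissible process $(x^\circ,\mu^\circ)$ put

$$A(t)\doteq\langle\mu^\circ(t),f'_x(t,x^\circ(t),u)\rangle,\qquad\eta(t)\doteq\langle\mu^\circ(t),f'_{0x}(t,x^\circ(t),u)\rangle$$

Lemma 2.1 shows that $A,\eta\in S^\infty$, and that the means in (2.3) and below exist.

*Theorem 2.1* (Ivanov [1, Theorem 2.2]). Let $(x^\circ,\mu^\circ)$ solve problem (2.2), (2.3), and let the system $\dot y=A(t)y$ have an exponential dichotomy. Then the adjoint system

$$\dot p=-pA(t)+\eta(t)\tag{2.5}$$

has exactly one solution $p\in B$, and

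$$\max_{\nu\in D_2(\Delta)}M\{H(t,x^\circ(t),\nu(t),p(t))\}=M\{H(t,x^\circ(t),\mu^\circ(t),p(t))\}\tag{2.6}$$

*Remark 2.1.* In [1] the adjoint system is (2.5), but $H$ is printed with the sign opposite to (2.4). This is a misprint: relations (4.1) and (4.2) of [1] give precisely (2.6) with the sign (2.4). With the printed sign the assertion fails for $f=-x$, $f_0=u$, $V=R$, $U=[0,1]$. There $x^\circ=0$, $p=0$, and the optimal control $\delta_0$ minimizes $\langle\nu,u\rangle$ instead of maximizing it.

The proof in [1] inserts a periodic train of needles into $\mu^\circ$. That perturbation is small only in a weak sense. It calls for a continuous dependence theorem, quoted there from a deposited manuscript, and for several passages to the limit that must be uniform along the train (Lemmas 3.1–3.5 and Theorem 3.2 of [1]). A convex variation is small uniformly in $t$, and none of these results is then needed.

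The devices we use are known in other settings. Convex variations of measure-valued controls are classical on a finite interval [9, 10], and convex perturbations were applied to the long-run average cost of dissipative stochastic systems in [11]. Constructing a.p. solutions by contraction is standard [6, 8]. Expressing the exact increment of the cost through the adjoint variable, without a variational equation, goes back to Rozonoer [12]. The vanishing of the mean of the derivative of a bounded function is used as in [1].

**3.** Assume the hypotheses of Theorem 2.1 and fix $\nu\in D_2(\Delta)$.

*Definition 3.1.* The convex variation of $\mu^\circ$ towards $\nu$ is the family

$$\mu_\alpha\doteq(1-\alpha)\mu^\circ+\alpha\nu\in D_2(\Delta),\qquad0<\alpha\le1$$

Choose $\rho>0$ so that the closed $\rho$-neighbourhood $K$ of the closure of $x^\circ(R)$ lies in $V$. On $R\times K\times U$, let $\Gamma>0$ be a bound for $|f|$, $|f'_x|$, $|f'_{0x}|$, and let $\omega$ be a common non-decreasing modulus of continuity of $f'_x$ and $f'_{0x}$. Put $k\doteq4c\Gamma$, with $c$ from Lemma 1.1, and consider only $\alpha$ with $k\alpha\le\rho$.

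For $|z|\le k\alpha$ define the remainders, which depend on $\alpha$, by

$$\begin{aligned}r(t,z)&\doteq\langle\mu_\alpha(t),f(t,x^\circ(t)+z,u)\rangle-\langle\mu^\circ(t),f(t,x^\circ(t),u)\rangle-A(t)z\\ r_0(t,z)&\doteq\langle\mu_\alpha(t),f_0(t,x^\circ(t)+z,u)\rangle-\langle\mu^\circ(t),f_0(t,x^\circ(t),u)\rangle-\eta(t)z\end{aligned}\tag{3.1}$$

At $z=0$ we have

$$\begin{aligned}r(t,0)&=\alpha\langle\nu(t)-\mu^\circ(t),f(t,x^\circ(t),u)\rangle\\ r_0(t,0)&=\alpha\langle\nu(t)-\mu^\circ(t),f_0(t,x^\circ(t),u)\rangle\end{aligned}\tag{3.2}$$

Differentiation gives

$$r'_z=\langle\mu^\circ,f'_x(t,x^\circ+z,u)-f'_x(t,x^\circ,u)\rangle+\alpha\langle\nu-\mu^\circ,f'_x(t,x^\circ+z,u)\rangle$$

and the same formula holds for $r_0$ with $f_0$ in place of $f$. Hence, on the ball $|z|\le k\alpha$, both $r(t,\cdot)$ and $r_0(t,\cdot)$ are Lipschitz with the constant

$$\ell(\alpha)\doteq\omega(k\alpha)+2\Gamma\alpha,\qquad\lim_{\alpha\downarrow0}\ell(\alpha)=0\tag{3.3}$$

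*Lemma 3.1.* If $c\,\ell(\alpha)\le1/2$, there is a function $z_\alpha\in B$ with

$$\dot z_\alpha=A(t)z_\alpha+r(t,z_\alpha),\qquad\|z_\alpha\|\le k\alpha\tag{3.4}$$

and the process $(x^\circ+z_\alpha,\mu_\alpha)$ is admissible.

*Proof.* On the closed ball $\|z\|\le k\alpha$ of $B$ put $Tz\doteq G[r(\cdot,z(\cdot))]$. By Lemmas 2.1 and 1.1, $Tz\in B$. By (3.2) and (3.3),

$$\|T0\|\le2c\Gamma\alpha=\tfrac12k\alpha,\qquad\|Tz-T\tilde z\|\le c\,\ell(\alpha)\|z-\tilde z\|\le\tfrac12\|z-\tilde z\|$$

Thus $T$ is a contraction of the ball into itself, and its fixed point $z_\alpha$ satisfies (3.4). The function $x^\circ+z_\alpha\in B$ takes its values in $K$, and by (3.1) it solves (2.2) with $\mu=\mu_\alpha$. ∎

**4.** *Proof of Theorem 2.1.* The existence and uniqueness of $p$ follow from Lemma 1.1. Fix $\nu\in D_2(\Delta)$, and take $\alpha$ so small that Lemma 3.1 applies. By (2.5) and (3.4),

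$$\frac d{dt}(pz_\alpha)=\eta z_\alpha+p\,r(t,z_\alpha)$$

The left-hand side has mean zero, since $pz_\alpha$ is bounded. Optimality and (3.1) therefore give

$$\begin{aligned}0\le J(x^\circ+z_\alpha,\mu_\alpha)-J(x^\circ,\mu^\circ)&=M\{\eta z_\alpha+r_0(t,z_\alpha)\}\\&=M\{r_0(t,z_\alpha)-p\,r(t,z_\alpha)\}\\&\le M\{r_0(t,0)-p\,r(t,0)\}+(1+\|p\|)\,\ell(\alpha)\,k\alpha\end{aligned}$$

where the last step uses (3.3) and (3.4). By (3.2) and (2.4),

$$r_0(t,0)-p\,r(t,0)=\alpha\,[H(t,x^\circ,\mu^\circ,p)-H(t,x^\circ,\nu,p)]$$

Dividing by $\alpha$ and letting $\alpha\downarrow0$, we obtain

$$M\{H(t,x^\circ,\nu,p)\}\le M\{H(t,x^\circ,\mu^\circ,p)\}$$

Since $\nu\in D_2(\Delta)$ was arbitrary and $\mu^\circ\in D_2(\Delta)$, this is (2.6). ∎

*Remark 4.1.* Convexity is the only property of $D_2(\Delta)$ that was used, so Theorem 2.1 holds with any convex subset of $\mathrm{APM}_1$ as the set of controls. In particular, the proof covers the case $\mathrm{Mod}(\Delta)=\{0\}$, in which the needle period $a>0$ with $2\pi/a\in\mathrm{Mod}(\Delta)$ required in [1] does not exist.

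We end with a supplement on the pointwise form of (2.6), which plays no part in the proof above. That form is stated without proof in [1, Theorem 2.3], and it needs an assumption on $\Delta$. Indeed, let $f=-x$, $f_0=u\sin t$, $V=R$, $U=[-1,1]$ and $\Delta=\{\sqrt2\}$. By (2.1) every admissible process has zero cost, so $(0,\delta_0)$ is optimal, with $p=0$. Along this process $H=0$, whereas the maximum of $H$ over $\mathrm{rpm}(U)$ is $|\sin t|$.

*Theorem 4.1.* Under the hypotheses of Theorem 2.1, put $h(t,u)\doteq H(t,x^\circ(t),\delta_u,p(t))$. Suppose that for each $u\in U$ the Fourier exponents of $h(\cdot,u)$ lie in $\mathrm{Mod}(\Delta)$, as they always do when $\Delta=R$. Then for almost all $t$

$$\max_{\nu\in\mathrm{rpm}(U)}H(t,x^\circ(t),\nu,p(t))=H(t,x^\circ(t),\mu^\circ(t),p(t))$$

*Proof.* The real functions in $B$ with exponents in $\mathrm{Mod}(\Delta)$ form a uniformly closed algebra $B_\Delta$ containing the constants [5, 6]. By the Weierstrass theorem, a continuous function of finitely many elements of $B_\Delta$ is again in $B_\Delta$. The sums in the proof of Lemma 2.1 lie in $B$ when $\mu\equiv\delta_u$, so $h(\cdot,u)\in B$, and hence $h(\cdot,u)\in B_\Delta$.

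Put $h^*(t)\doteq\max_{u\in U}h(t,u)$. Given $\epsilon>0$, use uniform continuity to choose $u_1,\dots,u_N\in U$ such that $h_\epsilon(t)\doteq\max_jh(t,u_j)\ge h^*(t)-\epsilon$ for all $t$. Then $h^*\in B$, being the uniform limit of the $h_\epsilon$. Define

$$a_j(t)\doteq\max\{0,\ h(t,u_j)-h_\epsilon(t)+\epsilon\},\qquad\nu(t)\doteq\frac{\sum_ja_j(t)\delta_{u_j}}{\sum_ja_j(t)}$$

The denominator is at least $\epsilon$, so the weights belong to $B_\Delta$ and $\nu\in D_2(\Delta)$. Moreover $\langle\nu(t),h(t,u)\rangle\ge h^*(t)-2\epsilon$.

By (2.6), the non-negative function $q(t)\doteq h^*(t)-\langle\mu^\circ(t),h(t,u)\rangle$, which belongs to $S^\infty$, has $M\{q\}\le2\epsilon$ for every $\epsilon$. Thus $M\{q\}=0$. If $\int_s^{s+1}q\,dt=2\kappa>0$ for some $s$, then $\int_{s+\tau}^{s+\tau+1}q\,dt>\kappa$ for a relatively dense set of $\tau$, which would make $M\{q\}$ positive. Hence $q=0$ almost everywhere. ∎
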